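# Near-optimal inscribed polyhedra for distributed robust games

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many facets an inscribed polyhedron needs in order to approximate a general convex uncertainty set. This number governs the dimension of distributed dynamics for robust games with uncertain coupled constraints. However, the classical estimates for inscribed polyhedra control only the vertices, and for the facets they give an exponent that is quadratic in the dimension $n$. We first design a refinement algorithm that uses only random boundary samples. For every convex body in $\mathbb R^n$, it reaches relative accuracy $\theta$ with $O(\theta^{-(n-1)/2}\ln^{4n+4}(1/\theta))$ facets, and the exponent $(n-1)/2$ is optimal. The proof rests on an $L^2$ maximal inequality for the caps of an arbitrary convex body. Then we obtain robustly feasible $\varepsilon$-generalized Nash equilibria with $\varepsilon=O(\theta)$. Moreover, we show that constructions using only extreme points can require an exponent of about $n^2/16$.

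## 1 Introduction

Non-cooperative games with shared resources are usually studied through the generalized Nash equilibrium (GNE) [1]. When the players' data are private, an equilibrium has to be computed over a network, and several distributed algorithms serve this purpose [2, 3].

The coefficients of the shared constraints are often uncertain. Following robust game theory [4], one then requires the constraints to hold for all parameters in given sets. For polyhedral sets, duality gives a deterministic game with one additional variable per facet [5, 6]. Xu, Chen and Qi [7] treated general convex sets, which may be known only through boundary samples, by replacing them with inscribed polyhedra. They proposed distributed dynamics and estimated the resulting equilibrium error. The dimension of their dynamics grows with the number of facets, so one needs to know how many facets a given accuracy costs.

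For general sets, the existing approximation theory does not answer this question. Accuracy $\theta$ in $\mathbb R^n$ is attained by a circumscribed polyhedron with $O(\theta^{-(n-1)/2})$ facets [8], and by an inscribed one with $O(\theta^{-(n-1)/2})$ vertices [9, 10]. The upper bound theorem turns the latter into $O(\theta^{-(n-1)\lfloor n/2\rfloor/2})$ facets, which has the optimal order only for $n\le3$. Inscribed polyhedra with the optimal order of facets are known for smooth bodies [11, 12].

The closest results are those of Arya, da Fonseca and Mount [13], and of Arya, Arya, da Fonseca and Mount [14], who obtained $O(\theta^{-(n-1)/2})$ faces in total for every convex body. Their polyhedra are not inscribed. The vertices are placed in layers at different depths inside the body, which prevents a large cap from containing many of them. This device is unavailable when all vertices must lie on the boundary.

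In this work, we prove that inscribed polyhedra attain the exponent $(n-1)/2$ for every convex body, and that they can be selected from random boundary samples. Our algorithm inserts additional vertices in order to keep the number of facets small, as is done in mesh generation [15]. The main difficulty is to bound the number of insertions. We do so through a maximal inequality for caps. Related inequalities for sections of convex functions are known under a doubling condition on the Monge–Ampère measure [16], whereas we assume no regularity. As a consequence, the reformulation in [7] yields a robustly feasible $\varepsilon$-GNE in dimension $\varepsilon^{-(n-1)/2}$ per player, up to logarithms, and this exponent cannot be improved. We also show that refinement by extreme points, as in the greedy scheme of [17] suggested in [7], can be much worse.

Section 2 collects notation and basic facts about caps, and Section 3 states the problem. Section 4 presents the algorithm and the main theorem, while Section 5 applies them to the game. Section 6 gives two lower-bound examples, and Section 7 concludes. All proofs are in the appendices.

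## 2 Preliminaries

Throughout, $n\ge2$ and polyhedra are bounded. Write $\mathbb B$ for the Euclidean unit ball, $|A|$ for volume and $\#A$ for cardinality. The support function of a compact convex set $K$ is $h_K(y)=\max_{x\in K}y^{\mathrm T}x$. A polyhedron is *inscribed* in $K$ if all its vertices lie on $\partial K$.

Let $K$ be a convex body with $0\in\operatorname{int}K$ and $-K\subseteq\kappa K$. Its gauge, polar and cone measure are
$$g(x)=\min\{t\ge0:x\in tK\},\qquad K^\circ=\{h_K\le1\},\qquad \mu(A)=\frac{|[0,1]A|}{|K|}\quad(A\subseteq\partial K).$$
The letters $C,c$ denote positive constants depending only on $n$ and $\kappa$. Our results on $K$ are invariant under linear maps. By John's theorem and $K-K\subseteq(1+\kappa)K$, we may therefore assume in proving them that
$$|K|=1,\qquad c\mathbb B\subseteq K\subseteq C\mathbb B. \tag{1}$$

Let $\mathcal Y=\{y:h_K(y)>1\}$. Each $y\in\mathcal Y$ defines a *cap* $Q_y=\{\omega\in\partial K:y^{\mathrm T}\omega>1\}$ of *depth* $\delta_y=h_K(y)-1$. Put $\gamma_y=\delta_y/(1+2\delta_y)$, $z_y=y/(1+2\delta_y)\in K^\circ$, and
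$$\phi_y(x)=\frac{g(x)-z_y^{\mathrm T}x}{\gamma_y}=2g(x)+\frac{g(x)-y^{\mathrm T}x}{\delta_y}. \tag{2}$$
The function $\phi_y$ is sublinear, $\phi_y\ge g$, and $Q_y=\{\omega\in\partial K:\phi_y(\omega)<2\}$. The *level* of $y$ is the integer $j\le-1$ with $2^{j-1}<\gamma_y\le2^j$. Define
$$Q_y^*=\{\omega\in\partial K:\phi_y(\omega)<202n\},\quad D_y=\{x:\phi_y(x)\le1\},\quad S_y=\{x\in K:g(x)\le y^{\mathrm T}x\}.$$
The enlarged cap $Q_y^*$ is the intersection of $\partial K$ with an open half-space. Both $D_y$ and $S_y$ are convex bodies contained in $K$, and $|S_y|=\mu(Q_y)$.

By John's theorem, $c_y+E_y\subseteq S_y\subseteq c_y+nE_y$ for a point $c_y$ and a centered ellipsoid $E_y$. The *core* $O_y\subseteq Q_y$ is the radial projection of $c_y+\frac12E_y$ onto $\partial K$. The next lemma adapts the classical cap covering technique [18, 19] to the cone measure.

**Lemma 2.1** *Let $y\in\mathcal Y$.*

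*(i) $D_y\subseteq4nE_y$, and $\mu\{\phi_y\le t\}\le(4nt)^n\mu(Q_y)$ for $t>0$.*

*(ii) $\mu(O_y)\ge(2n)^{-n}\mu(Q_y)$, and $\mu\{\omega:y^{\mathrm T}\omega\ge1+\delta_y/2\}\ge2^{-n}\mu(Q_y)$.*

*(iii) Every $\mathcal F\subseteq\mathcal Y$ has a subfamily $\mathcal B$ with pairwise disjoint cores such that each $y\in\mathcal F$ satisfies $\phi_p\le50n\,\phi_y$ for some $p\in\mathcal B$.*

We also use the following consequence of the Vapnik–Chervonenkis (VC) relative deviation inequalities [20, Theorem 5.1].

**Lemma 2.2** *Consider $m\ge2$ independent, identically distributed points and a class of sets whose VC dimension is bounded in terms of $n$. Let $N_R$ count the points in $R$. With probability at least $1-m^{-n}$, every $R$ in the class satisfies*
$$\tfrac12\mathbb EN_R-C\ln m\le N_R\le2\,\mathbb EN_R+C\ln m.$$

## 3 Problem Formulation

Consider the $N$-player game of [7]. Player $i$ chooses $x_i\in\Theta_i\subseteq\mathbb R^n$ to minimize $J_i(x_i,\boldsymbol x_{-i})$. The constraint $\sum_i\omega_i^{\mathrm T}x_i\le b$ must hold for all $\omega_i$ in compact convex sets $\mathcal M_i$. With $\boldsymbol\Theta=\prod_i\Theta_i$, the feasible set is
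$$\boldsymbol{\mathcal X}=\Big\{\boldsymbol x\in\boldsymbol\Theta:\sum_{i=1}^Nh_{\mathcal M_i}(x_i)\le b\Big\}.$$

**Definition 3.1** A profile $\boldsymbol x^*\in\boldsymbol{\mathcal X}$ is a *feasible $\varepsilon$-GNE* if $J_i(\boldsymbol x^*)\le J_i(x_i,\boldsymbol x_{-i}^*)+\varepsilon$ for every $i$ and every $x_i$ with $(x_i,\boldsymbol x_{-i}^*)\in\boldsymbol{\mathcal X}$.

Replace $\mathcal M_i$ by an inscribed polyhedron $\mathcal P_i=\{\omega:A_i\omega\le d_i\}$ with $q_i$ facets, and $b$ by a budget $b'$. Linear programming duality gives the extended game
$$\min_{x_i\in\Theta_i,\ \sigma_i\in\mathbb R_+^{q_i}}J_i(x_i,\boldsymbol x_{-i})\quad\text{s.t.}\quad A_i^{\mathrm T}\sigma_i=x_i,\quad\sum_{j=1}^Nd_j^{\mathrm T}\sigma_j\le b'. \tag{3}$$
Let $F=(\nabla_{x_i}J_i)_{i=1}^N$. A feasible pair $(\boldsymbol x^*,\boldsymbol\sigma^*)$ is a *variational equilibrium* of (3) if $F(\boldsymbol x^*)^{\mathrm T}(\boldsymbol x-\boldsymbol x^*)\ge0$ for all feasible $(\boldsymbol x,\boldsymbol\sigma)$. For strictly monotone $F$, the dynamics in [7] seek such a point with a local state of dimension $n+q_i+2$.

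Our task is to choose the $\mathcal P_i$ offline and from boundary samples, so that (3) gives a feasible $\varepsilon$-GNE with the $q_i$ as small as possible. We make two assumptions.

**Assumption 3.1** Each $\Theta_i$ is compact and convex, $J_i$ is convex and differentiable in $x_i$, and $F$ is continuous. There are $\bar{\boldsymbol x}\in\boldsymbol\Theta$ and $s>0$ with $\sum_ih_{\mathcal M_i}(\bar x_i)\le b-s$.

**Assumption 3.2** Player $i$ knows a point $o_i\in\operatorname{int}\mathcal M_i$, and $K=\mathcal M_i-o_i$ satisfies $-K\subseteq\kappa K$. The player can draw independent points of $\partial K$ from a law $\nu$ with $\kappa^{-1}\mu\le\nu\le\kappa\mu$.

**Remark 3.1** Assumption 3.2 does not restrict the shape of the body. It holds with $\kappa=n$ when $o_i$ is the centroid and $\nu=\mu$. For any fixed body and interior point, it also holds with some $\kappa$ for sampling by surface area or by uniformly random rays. A set with empty interior can be treated in its affine hull.

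## 4 Algorithm Design

In this section we fix one player and approximate $K$. For $0<\theta\le1/3$, set
$$\ell=\ln(1/\theta),\qquad m=\lceil\theta^{1-n}\ell^2\rceil,\qquad\Lambda=\ell^4.$$
If a polyhedron has the origin in its interior, we identify each facet with the vector $y$ for which the facet lies in $\{y^{\mathrm T}\omega=1\}$.

> **Algorithm 1**
>
> **Initialization:** Draw $\omega_1,\dots,\omega_m$ from $\nu$. Let $V$ be the shortest initial segment with $0\in\operatorname{int}\operatorname{conv}V$. Report failure if there is none.
>
> **Refinement:** For a facet $y$ of $\operatorname{conv}V$, put $\hat\delta_y=\max_{t\le m}y^{\mathrm T}\omega_t-1$. Call the facet
> - *deep* if $\hat\delta_y>\theta$;
> - *crowded* if $\hat\delta_y>0$ and more than $\Lambda$ points $\omega\in V$ satisfy $y^{\mathrm T}\omega\ge1-200n\hat\delta_y$.
>
> While some facet $y$ is deep or crowded, add to $V$ the first sample $\omega_t$ with $y^{\mathrm T}\omega_t>1$.
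>
> **Output:** $P=\operatorname{conv}V$.

Each step adds a new sample, so the algorithm terminates with an inscribed polyhedron. The first rule secures accuracy, and the second limits the local number of facets. However, a point added by the second rule may make other facets crowded. We have to show that this process stops long before the samples are exhausted.

We begin with a counting lemma. Linearly independent points $\omega_1,\dots,\omega_n$ are said to *span* the vector $y$ defined by $y^{\mathrm T}\omega_1=\dots=y^{\mathrm T}\omega_n=1$.

**Lemma 4.1** *Let $\rho$ be a finite measure on $\partial K$, and let $\mathcal F\subseteq\mathcal Y$ satisfy $0<\rho(Q_y^*)\le D\rho(O_y)$ for all $y\in\mathcal F$. Then the $n$-tuples spanning some $y\in\mathcal F$ with $\rho(Q_y)\le t$ lie in a set of $\rho^{\otimes n}$-measure at most $4D^{n+1}\rho(\partial K)\,t^{n-1}$.*

This already controls the hull of all the samples. Face numbers of such hulls have been studied for smooth bodies and for simple polytopes [21, 22]. The following bound holds for all bodies.

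**Proposition 4.2** *Under Assumption 3.2, the convex hull of $k$ independent samples from $\nu$ has at most $Ck$ facets in expectation.*

Keeping all $m$ samples thus gives the exponent $n-1$. To halve it, we need a sparser measure that charges every deep cap and still satisfies the hypothesis of Lemma 4.1. For $G\ge0$ on $\partial K$, define
$$\mathsf T_\eta G(\omega)=\sup\Big\{\frac1{\mu(Q_y)}\int_{Q_y^*}G\,d\mu:\ \omega\in Q_y^*,\ \mu(Q_y)\ge\eta\Big\},$$
with $\sup\emptyset=0$. This function is lower semicontinuous. The next inequality is the central estimate.

**Theorem 4.3** *For $0<\eta\le1/2$,*
$$\|\mathsf T_\eta G\|_{L^2(\mu)}\le C\ln^{5/2}(1/\eta)\,\|G\|_{L^2(\mu)}.$$

The space $L^2$ matters because the density of vertices needed for accuracy $\theta$ has $L^2$ norm at most about $\theta^{-(n-1)/2}$. Rubio de Francia's iteration [23] then enlarges this density to one with the required regularity.

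**Lemma 4.4** *Let $\eta=m^{-2}$. There is a measurable function $w_1$ on $\partial K$ such that*

*(i) $1\le w_1\le C\theta^{1-n}$ and $\int w_1\,d\mu\le C\theta^{-(n-1)/2}\ell^{1/2}$;*

*(ii) $w_1\ge1/\mu(Q_y)$ on $Q_y$ whenever $\delta_y\ge\theta$;*

*(iii) $\mathsf T_\eta w_1\le C\ell^{5/2}w_1$ everywhere.*

Algorithm 1 does not compute $w_1$. We show that it nevertheless selects only points from a random subsample whose density is proportional to $w_1$. This gives the main theorem.

**Theorem 4.5** *Let Assumption 3.2 hold, and let $\theta$ be sufficiently small in terms of $n$ and $\kappa$. Whatever the order in which facets are refined, the output $P$ of Algorithm 1 has the following properties.*

*(i) With probability at least $1-m^{-n}$, we have $P\subseteq K\subseteq(1+2\theta)P$.*

*(ii) With probability at least $1-C/\ell$, $P$ has at most $\theta^{-(n-1)/2}\ell^{5/2}$ vertices and at most*
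$$C\,\theta^{-(n-1)/2}\ln^{4n+4}(1/\theta)$$
*facets.*

**Corollary 4.6** *Let $K\subseteq\mathbb R^n$ be any convex body with its centroid at the origin, and let $0<\theta\le1/3$. There is a polyhedron $P$ inscribed in $K$, with $K\subseteq(1+\theta)P$, whose total number of faces of all dimensions is at most*
$$C_n\,\theta^{-(n-1)/2}\ln^{4n+4}(1/\theta),$$
*where $C_n$ depends only on $n$. The same bound is attained by a polyhedron $P'$ with $K\subseteq P'\subseteq(1+\theta)K$ all of whose facets touch $K$.*

## 5 Equilibrium Analysis

Suppose that each player has obtained a polyhedron $P_i$ with both properties in Theorem 4.5, and put $\mathcal P_i=o_i+P_i$. An inner approximation relaxes the robust constraint, so player $i$ reduces its share of the budget by
$$e_i=2\theta\max_{\omega\in P_i}\|\omega\|\max_{x\in\Theta_i}\|x\|.$$
This number is computed locally. Set $b'=b-\sum_ie_i$ and
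$$R=2\sum_{i=1}^N\operatorname{diam}(\mathcal M_i)\max_{x\in\Theta_i}\|x\|,\qquad\Gamma=\frac Rs\operatorname{diam}(\boldsymbol\Theta)\max_{\boldsymbol\Theta}\|F\|.$$

**Theorem 5.1** *Under Assumptions 3.1 and 3.2, if $R\theta\le s$, then*

*(i) game (3) has a variational equilibrium;*

*(ii) the action profile of every such equilibrium is a feasible $\Gamma\theta$-GNE of the original game.*

*Consequently, for small $\varepsilon$, a feasible $\varepsilon$-GNE is obtained with $q_i=O(\varepsilon^{-(n-1)/2}\ln^{4n+4}(1/\varepsilon))$.*

**Remark 5.1** The estimate in [7, Section 5] is a class-$\mathcal K$ function of a quantity of order $\sum_iq_i\sqrt{h_i}$, where $h_i$ is the Hausdorff error, and it involves a curvature parameter. The bound above is linear in the approximation error, contains no $q_i$, and includes robust feasibility. The perturbation argument behind it is standard. What is new is the facet bound for inscribed polyhedra, since for polyhedra that need not be inscribed the exponent already follows from [8].

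## 6 Examples

The first example shows that the exponent in Theorems 4.5 and 5.1 is optimal. Take two players with $\Theta_1=\Theta_2=2\mathbb B$, $\mathcal M_1=\mathbb B$, $\mathcal M_2=\{0\}$, $b=1$, and
$$J_1=\tfrac12\|x_1-x_2\|^2,\qquad J_2=\tfrac12\|x_2-2u\|^2.$$
The unit vector $u$ is known only to the second player. The pseudo-gradient is strongly monotone.

**Proposition 6.1** *Let $0<\varepsilon<1/2$. A polyhedron $P$ with $(1-\varepsilon)\mathbb B\subseteq P\subseteq\mathbb B$ has at least $c\,\varepsilon^{-(n-1)/2}$ facets. The same bound holds for any inscribed $\mathcal P_1$ such that, with some fixed budget $b'\ge0$, the variational equilibrium of (3) is a feasible $\varepsilon$-GNE for every $u$.*

The second example shows that the choice of boundary points matters.

**Proposition 6.2** *Let $n\ge4$, $j=\lfloor n/4\rfloor$ and $\alpha_n=j(n-1-2j)/2$. For every small $\theta$, there is a convex body $K$ with its centroid at the origin and the following property. Every polyhedron $P$ with $K\subseteq(1+\theta)P$ whose vertices are extreme points of $K$ has at least $c\,\theta^{-\alpha_n}$ facets.*

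Here $\alpha_n\ge(n-1)^2/16-1/4$, which exceeds $(n-1)/2$ for $n\ge10$. The greedy scheme in [7, 17] repeatedly adds a maximizer of a linear function over $K$. Proposition 6.2 applies to it whenever it starts from extreme points and breaks ties in favor of extreme points. Hence its facet optimality for smooth bodies [12] does not extend to a uniform bound over all convex bodies.

## 7 Conclusion

We have shown that the worst-case number of facets of an inscribed $\theta$-approximation is $\theta^{-(n-1)/2}$ up to logarithmic factors, and that random boundary samples suffice to attain it. This determines the exponent of the dimension needed by the offline reformulation (3) of a robust game. The results are asymptotic for fixed $n$, and the constants have not been optimized. We do not know whether the logarithmic factor can be removed for $n\ge4$.

## Appendix A  Proof of Lemma 2.1

Choose $\omega_0\in\partial K$ with $y^{\mathrm T}\omega_0=1+\delta_y$.

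(i) If $x\in D_y$, then $g(x)\le1$ and $g(x)-y^{\mathrm T}x\le\delta_y$. Subadditivity gives $(x+\omega_0)/2\in S_y$. Since also $\omega_0/2\in S_y$, we get $x\in2(S_y-S_y)\subseteq4nE_y$. The measure bound follows from $[0,1]\{\omega\in\partial K:\phi_y(\omega)\le t\}\subseteq tD_y$ and $|E_y|\le\mu(Q_y)$.

(ii) The set $[0,1]O_y$ contains $c_y+\frac12E_y$, which gives the first bound. If $x\in(\omega_0+S_y)/2$, then $x\in K$ and
$$g(x)-y^{\mathrm T}x\le-\delta_y/2\le-\delta_yg(x)/2.$$
Thus $\omega=x/g(x)$ satisfies $y^{\mathrm T}\omega\ge1+\delta_y/2$, which gives the second bound.

(iii) Go through the levels $-1,-2,\dots$ in order. At each level, add a maximal collection of members whose cores are disjoint from one another and from those already chosen. Every $y\in\mathcal F$ then has a chosen $p$ with $O_y\cap O_p\ne\emptyset$ and $\gamma_y\le2\gamma_p$.

Take $x_1\in c_y+\frac12E_y$ on the ray through a common point of these cores. Then $\phi_p(x_1)\le2$. For $x\in D_y$, part (i) gives $x_2=x_1-x/(8n)\in S_y$, so $\phi_y(x_2)\le2$. By (2), the function $\lambda=\gamma_p\phi_p-\gamma_y\phi_y$ is linear. Hence
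$$\lambda(x)=8n\big(\lambda(x_1)-\lambda(x_2)\big)\le16n(\gamma_p+\gamma_y)\le48n\gamma_p.$$
It follows that $\phi_p\le48n+2$ on $D_y$, and homogeneity finishes the proof. ∎

## Appendix B  Proofs of Lemma 4.1 and Proposition 4.2

**Lemma 4.1.** For $r=t,t/2,t/4,\dots$, apply Lemma 2.1(iii) to $\{y\in\mathcal F:r/2<\rho(Q_y)\le r\}$. Each selected $p$ has $\rho(O_p)\ge r/(2D)$ and $\rho(Q_p^*)\le Dr$. In particular, at most $2D\rho(\partial K)/r$ members are selected.

The points of a tuple spanning $y$ have $\phi_y=2$, so they all lie in one $Q_p^*$. These tuples are therefore covered by a set of measure at most $2D^{n+1}\rho(\partial K)r^{n-1}$. Summing over $r$ proves the lemma. ∎

**Proposition 4.2.** We may assume that $k$ is large. The hull always has at most $k^n$ facets. By (1), every open half-space bounded by a hyperplane through the origin has $\nu$-measure at least $c$. Lemma 2.2 shows that the origin is interior to the hull except with probability $k^{-n}$. It remains to count facets on this event.

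The gauge is differentiable at $\mu$-almost every point. A facet with $h_K(y)=1$ therefore satisfies $y=\nabla g(\omega_t)$ for some sample, almost surely. There are at most $k$ such facets.

Every other facet is spanned by $n$ samples and has no sample in its cap. By Lemma 2.1, Lemma 4.1 applies with $\rho=\nu$, $\mathcal F=\mathcal Y$ and $D=C$. Integrating over the tuples that span some $y\in\mathcal Y$, we bound the expected number of these facets by
$$k^n\int e^{-(k-n)\nu(Q_y)}\,d\nu^{\otimes n}\le Ck^n\int_0^\infty(k-n)e^{-(k-n)t}t^{n-1}\,dt\le Ck.\qquad∎$$

## Appendix C  Proof of Theorem 4.3

For $0<\beta\le1$, call $\mathcal B\subseteq\mathcal Y$ a *$\beta$-packing* if its cores are disjoint and $\beta/2<\mu(Q_y)\le\beta$ for all $y\in\mathcal B$. Lemma 2.1 gives $\#\mathcal B\le C/\beta$. It also gives
$$\#\{y\in\mathcal B:\phi_p\le6\phi_y\}\le C\qquad(p\in\mathcal B), \tag{4}$$
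because the cores of these $y$ lie in $\{\phi_p\le12\}$.

In Steps 1–4, $G\ge0$ is a function on $K$, $\|G\|$ is its norm in $L^2(K)$, and $I_y(G)=\int_{D_y}G\,dx$. Put
$$W_y=\{v:|v^{\mathrm T}x|\le\tfrac12\phi_y(x)\text{ for all }x\}.$$
By Lemma 2.1(i), $W_y\supseteq(8n)^{-1}E_y^\circ$. Thus $|W_y|\ge c/\beta$ for every member of a $\beta$-packing.

**Step 1: A Fourier estimate.** Let $X\subseteq K$, $U\subseteq\mathbb R^n$ and $f:X\to\mathbb R$ be measurable, with $f(x)\ge u^{\mathrm T}x$ on $X\times U$. We claim that, for $t>0$,
$$\int_U\Big(\int_{\{x\in X:\,f(x)-u^{\mathrm T}x\le t\}}G\,dx\Big)^2du\le Ct^n\|G\|^2. \tag{5}$$
The argument is the usual $L^2$ estimate for the Radon transform. Choose a real $\psi\in C_c^\infty(\mathbb R)$ with $\psi\ge0$ on $[0,\infty)$, $\psi\ge1$ on $[0,1]$, and vanishing moments of orders $0,\dots,n-1$. The moments can be adjusted by a function supported in $(-2,-1)$. Then $\psi(r)=\int\hat\psi(\xi)e^{i\xi r}d\xi$, where $\hat\psi$ decays rapidly and $|\hat\psi(\xi)|\le C|\xi|^n$.

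For $u\in U$, the sign condition shows that the inner integral in (5) is at most
$$\int_X\psi\Big(\frac{f(x)-u^{\mathrm T}x}t\Big)G\,dx=\int\hat\psi(\xi)\Big[\int_Xe^{-i\xi u^{\mathrm T}x/t}e^{i\xi f(x)/t}G\,dx\Big]d\xi.$$
By Plancherel's theorem, the bracket has norm at most $(2\pi t/|\xi|)^{n/2}\|G\|$ in $L^2(du)$. Minkowski's inequality gives (5).

**Step 2: One level.** Let all members of a $\beta$-packing $\mathcal B$ have level $j$, and put $\gamma=2^j$. We claim that
$$\#\mathcal B\le C\beta\gamma^{1-n},\qquad\sum_{y\in\mathcal B}I_y(G)^2\le C\beta\|G\|^2. \tag{6}$$
The first bound is a form of the volume-sensitive bound in [14, Theorem 4.2].

Let $U_y=z_y+\gamma_yW_y$. Then $|U_y|\ge c\gamma^n/\beta$, and every $u\in U_y$ satisfies
$$\tfrac12\gamma_y\phi_y(x)\le g(x)-u^{\mathrm T}x\le\tfrac32\gamma_y\phi_y(x)\quad\text{for all }x.$$
If $U_p$ meets $U_y$, then $\phi_p\le6\phi_y$. By (4), every point belongs to at most $C$ of the sets $U_y$.

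At the point $\omega_0$ of Appendix A we have $\phi_y=g=1$. Hence $U_y\subseteq\{u:1-\frac32\gamma\le h_K(u)\le1\}$. This shell has volume at most $C\gamma$ by (1), which proves the first bound.

For the second, apply (5) with $X=K$, $f=g$, $U=\bigcup_yU_y$ and $t=\frac32\gamma$. The inner integral is at least $I_y(G)$ on $U_y$. Therefore $\sum_y|U_y|I_y(G)^2\le C\gamma^n\|G\|^2$, as required.

**Step 3: Functions supported on an almost flat part.** Let $\mathcal B$ be any $\beta$-packing, let $z\in K^\circ$, and put $f_0(x)=g(x)-z^{\mathrm T}x\ge0$. Suppose that $G$ vanishes outside $X=\{x\in K:f_0(x)\le\min_{y\in\mathcal B}\gamma_y\}$. We claim that
$$\sum_{y\in\mathcal B}I_y(G)^2\le C\beta\|G\|^2. \tag{7}$$
Now take $U_y=(z_y-z)/\gamma_y+W_y$. Then $|U_y|\ge c/\beta$, and every $u\in U_y$ satisfies
$$\tfrac12\phi_y(x)\le f_0(x)/\gamma_y-u^{\mathrm T}x\le\tfrac32\phi_y(x)\quad\text{for all }x.$$
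Among the $y$ whose sets $U_y$ contain a given $u$, let $p$ have the largest $\gamma_p$. Since $f_0\ge0$, all these $y$ satisfy $\phi_p\le3\phi_y$. The overlap is again bounded by (4).

For $u\in U_y$, we have $1-u^{\mathrm T}x\ge0$ on $X$ and $1-u^{\mathrm T}x\le5/2$ on $D_y$. Applying (5) with $f=1$ and $t=5/2$ proves (7).

**Step 4: All levels.** We claim that every $\beta$-packing and every $G\ge0$ satisfy
$$\sum_{y\in\mathcal B}I_y(G)^2\le C\beta\ln^4(2/\beta)\|G\|^2. \tag{8}$$
There may be far more than logarithmically many levels, so we cannot simply sum (6). We combine a heavy-path decomposition with the Rademacher–Menshov bisection.

*Reduction to separated levels.* Let $D_y^-=\{x:x+\beta^2\mathbb B\subseteq D_y\}$. The convex body $D_y\subseteq C\mathbb B$ has surface area at most $C$, so $|D_y\setminus D_y^-|\le C\beta^2$. By the Cauchy–Schwarz inequality and $\#\mathcal B\le C/\beta$, these boundary layers contribute at most $C\beta\|G\|^2$ to (8). It suffices to treat $I_y^-(G)=\int_{D_y^-}G$.

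Call $y,y'$ *adjacent* if $D_y^-\cap D_{y'}^-\ne\emptyset$. On $D_y$ we have $0\le g(x)-z_y^{\mathrm T}x\le\gamma_y$. For adjacent members, $|(z_y-z_{y'})^{\mathrm T}x|\le\max\{\gamma_y,\gamma_{y'}\}$ thus holds on a ball of radius $\beta^2$, and so
$$\|z_y-z_{y'}\|\le\beta^{-2}\max\{\gamma_y,\gamma_{y'}\}.$$
A simple path has at most $C/\beta$ members. Consequently, if $y_0$ and $y$ are joined by a path of members of level at most $j$, then
$$g(x)-z_{y_0}^{\mathrm T}x\le C_1\beta^{-3}2^j\qquad(x\in D_y), \tag{9}$$
with a constant $C_1\ge1$. Split $\mathcal B$ into classes according to the level modulo $\lceil\log_2(2C_1\beta^{-3})\rceil$. If $j$ is a level of one class, the right side of (9) is less than $\gamma_{y'}$ for every member $y'$ of that class with a higher level.

There are $O(\ln(2/\beta))$ classes. It therefore suffices to prove that every subfamily $\mathcal A$ of one class, with $k\ge1$ members, satisfies
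$$\sum_{y\in\mathcal A}I_y^-(G)^2\le C_2\beta\log_2^3(2k)\|G\|^2. \tag{10}$$

*Induction on $k$.* In the graph induced on the members of $\mathcal A$ of level at most $j$, let $\mathcal C_j$ be the component with more than $k/2$ members. Put $\mathcal C_j=\emptyset$ if there is none. These sets increase with $j$. Let $\mathcal S$ consist of the $y\in\mathcal A$ that belong to $\mathcal C_j$ for $j$ equal to their own level.

Every component of $\mathcal A\setminus\mathcal S$ has at most $k/2$ members, since otherwise a member of highest level in it would belong to $\mathcal S$. Different components have disjoint unions of the sets $D_y^-$. Applying the induction hypothesis to the restrictions of $G$ to these unions, we see that $\mathcal A\setminus\mathcal S$ contributes at most $C_2\beta\log_2^3(k)\|G\|^2$. For $k=1$ it is empty. Since $\log_2^3k+\log_2^2(2k)\le\log_2^3(2k)$, it remains to show that
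$$\sum_{y\in\mathcal S}I_y^-(G)^2\le C\beta\log_2^2(2k)\|G\|^2, \tag{11}$$
with $C$ independent of $C_2$.

*Proof of (11).* Let $\mathcal S_1,\dots,\mathcal S_r$, with $r\le k$, be the nonempty level sets of $\mathcal S$ in increasing order, and fix $y_0\in\mathcal S_1$. Let $X_i$ be the set of points covered by some $D_y^-$ with $y\in\mathcal S_i$ and by none from an earlier level set. Put $G_i=G\mathbf 1_{X_i}$. Then $\sum_i\|G_i\|^2\le\|G\|^2$, and
$$I_y^-(G)\le I_y(G_l)+\sum_{i<l}I_y(G_i)\qquad(y\in\mathcal S_l).$$
By (6), the squares of the first terms sum to at most $C\beta\|G\|^2$.

If $j$ is the level of $\mathcal S_i$, then $y_0$ and $\mathcal S_i$ lie in the connected family $\mathcal C_j$. Thus (9) gives $g(x)-z_{y_0}^{\mathrm T}x\le\gamma_y$ whenever $x\in X_i$, $y\in\mathcal S_l$ and $i<l$.

Bisect $\{1,\dots,r\}$ repeatedly. Every pair $i<l$ belongs to exactly one product $A\times B$, where $A$ and $B$ are the left and right halves of an interval in this process. For each such product, (7) with $z=z_{y_0}$ yields
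$$\sum_{l\in B}\sum_{y\in\mathcal S_l}I_y\Big(\sum_{i\in A}G_i\Big)^2\le C\beta\sum_{i\in A}\|G_i\|^2.$$
Each index lies in at most $\log_2(2k)$ halves. The Cauchy–Schwarz inequality over the right halves containing $l$ costs one such factor. Summing over the left halves containing $i$ costs another. This proves (11), and hence (10) and (8).

**Step 5: The maximal function.** Extend $G$ from $\partial K$ to $K$ so that it is constant on rays. This preserves its $L^2$ norm.

For each dyadic $\beta\in[\eta,1]$, apply Lemma 2.1(iii) to $\{y:\beta/2<\mu(Q_y)\le\beta\}$, obtaining a $\beta$-packing $\mathcal B_\beta$. Put $t=50n\cdot202n$ and $A_p=\{\omega\in\partial K:\phi_p(\omega)\le t\}$. Every $Q_y^*$ in this class lies in some $A_p$ with $p\in\mathcal B_\beta$. Moreover, $\mu(A_p)\le C\beta$, and $\int_{A_p}G\,d\mu\le t^nI_p(G)$ because $[0,1/t]A_p\subseteq D_p$. By (8),
$$\int(\mathsf T_\eta G)^2d\mu\le\sum_\beta\sum_{p\in\mathcal B_\beta}\mu(A_p)\Big(\frac2\beta\int_{A_p}G\,d\mu\Big)^2\le C\ln^5(1/\eta)\|G\|^2.\qquad∎$$

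## Appendix D  Proof of Lemma 4.4

Define the lower semicontinuous function
$$w_0(\omega)=\sup\{1/\mu(Q_y):\omega\in Q_y,\ \delta_y\ge\theta\}.$$
Every boundary point lies in a cap of depth $\theta$, so $w_0\ge1$.

If $\delta_y\ge\theta$, then $\gamma_y\ge\theta/2$. Summing the first bound in (6) over the levels shows that a $\beta$-packing of such caps has at most $C\beta\theta^{1-n}$ members. Applied to a single cap, this gives
$$\mu(Q_y)\ge c\,\theta^{n-1}\qquad(\delta_y\ge\theta). \tag{12}$$
Hence $w_0\le C\theta^{1-n}$, and these caps fall into $O(\ell)$ dyadic classes $\beta/2<\mu(Q_y)\le\beta$. By Lemma 2.1, the union of one class has measure at most $C\beta\cdot\beta\theta^{1-n}$. Therefore
$$\int w_0^2\,d\mu\le C\theta^{1-n}\ell.$$

By Theorem 4.3 and Lemma 2.1(i), some $L_0=C\ell^{5/2}$ bounds the norm of $\mathsf T_\eta$ both in $L^2(\mu)$ and in the supremum norm. Set
$$w_1=\sum_{k\ge0}(2L_0)^{-k}\mathsf T_\eta^kw_0.$$
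Then $w_1\ge w_0$, and both norms of $w_1$ are at most twice those of $w_0$. Since $\mu$ is a probability measure, (i) and (ii) follow. Subadditivity gives $\mathsf T_\eta w_1\le2L_0w_1$, which is (iii). ∎

## Appendix E  Proofs of Theorem 4.5 and Corollary 4.6

**Step 1: A subsample.** Draw $m$ independent pairs $(\omega,\tau)$, where $\omega$ has law $\nu$ and the *mark* $\tau$ is independent and uniform on $[0,m]$. List the points in increasing order of their marks. This list has the law required in Algorithm 1.

Let $a=C_3\ln m$ with $C_3$ large, so that $a\le C\ell$. By (1), choose $c_0\in(0,1)$ below the $\mu$-measure of every open half-space bounded by a hyperplane through the origin. Define
$$w=(a/c_0)w_1,\qquad d\rho=w\,d\mu,\qquad Z=\{\omega_t:\tau_t\le w(\omega_t)\}.$$
For small $\theta$, Lemma 4.4 gives $w\le m$ and $\rho(\partial K)\le C\theta^{-(n-1)/2}\ell^{3/2}$. With $L=C\ell^{5/2}$, it also gives
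$$\rho(Q_y^*)\le L\,\mu(Q_y)\inf_{Q_y}w\le(2n)^nL\,\rho(O_y)\qquad\text{if }\mu(Q_y)\ge\eta=m^{-2}. \tag{13}$$

Apply Lemma 2.2 to the sets $H\times[0,t]$ and $\{(\omega,\tau):\omega\in H,\ \tau\le w(\omega)\}$, where $H$ is an open or closed half-space. Their VC dimension is bounded in terms of $n$ alone, so $C_3$ can be chosen independently of $w$. With probability at least $1-m^{-n}$, the following hold for all $H$:

- **(E1)** If $t\le m$ and $t\mu(H)\ge a$, then $H$ contains a sample with mark at most $t$.
- **(E2)** $\#(Z\cap H)\le2\kappa\rho(H)+a$.

We analyze the algorithm on this event.

**Step 2: The algorithm stays in $Z$.** By (E1), the samples with marks at most $a/c_0$ have the origin in the interior of their hull. Since $w\ge a/c_0$, initialization succeeds with $V\subseteq Z$.

Suppose that $V\subseteq Z$ and that a facet $y$ is refined. Then $\delta_y\ge\hat\delta_y>0$. We claim that
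$$w\ge a/\mu(Q_y)\quad\text{on }Q_y. \tag{14}$$
For a deep facet, this follows from Lemma 4.4(ii). For a crowded facet, (2) shows that more than $\Lambda$ points of $V$ lie in $Q_y^*$. By (E2), $\rho(Q_y^*)\ge\Lambda/(4\kappa)$. Since $\rho(Q_y^*)\le Cm\,\mu(Q_y)$, we have $\mu(Q_y)\ge\eta$. Now (13) gives
$$\inf_{Q_y}w\ge\frac{\Lambda}{4\kappa L\,\mu(Q_y)}.$$
As $\Lambda=\ell^4$ and $La\le C\ell^{7/2}$, (14) follows for small $\theta$.

The added point is the first sample in $Q_y$, and its mark is at most $a/\mu(Q_y)$. This follows from (E1) if $a/\mu(Q_y)\le m$, and is automatic otherwise. By (14), the point belongs to $Z$. Thus $V\subseteq Z$ throughout.

**Step 3: Accuracy.** By Lemma 2.1(ii) and (E1),
$$\mu(Q_y)\ge2^na/m\quad\Longrightarrow\quad\hat\delta_y\ge\delta_y/2. \tag{15}$$
By (12) and the choice of $m$, the premise holds whenever $\delta_y>2\theta$. Such a facet would be deep. Hence every facet of $P$ has $h_K(y)\le1+2\theta$, which proves (i).

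**Step 4: Local sparsity.** Every facet $p\in\mathcal Y$ of $P$ satisfies
$$\#\{\omega\in V:\phi_p(\omega)\le100n\}\le\Lambda. \tag{16}$$
Indeed, if the premise of (15) holds for $p$, these points satisfy $p^{\mathrm T}\omega\ge1-200n\hat\delta_p$. Then (16) follows because $p$ is not crowded. Otherwise $\rho(Q_p^*)\le Cm\,\mu(Q_p)\le Ca$, and (E2) bounds the count by $Ca\le\Lambda$.

**Step 5: Counting.** Since $\mathbb E\#Z\le\kappa\rho(\partial K)$, Markov's inequality gives $\#V\le\theta^{-(n-1)/2}\ell^{5/2}$ outside a further event of probability at most $C/\ell$. We divide the facets of $P$ into three types.

*Facets with $h_K(y)=1$.* As in Appendix B, there are almost surely at most $\#V$ of these.

*Facets $y\in\mathcal Y$ with $\rho(Q_y)>1$.* Here $\mu(Q_y)\ge1/m$, so (13) applies. Apply Lemma 2.1(iii) to this family. The selected cores are disjoint and have $\rho$-measure at least $c/L$, so there are at most $CL\rho(\partial K)$ of them. All vertices of a facet of this type lie in the set (16) of one selected facet $p$. As in the witness–collector method [24], we count facets by $n$-tuples of vertices and obtain at most
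$$CL\rho(\partial K)\Lambda^n\le C\theta^{-(n-1)/2}\ell^{4n+4}.$$

*Facets $y\in\mathcal Y$ with $\rho(Q_y)\le1$.* Let $\Omega\subseteq(\partial K)^n$ be the set of all tuples spanning a vector $y\in\mathcal Y$ with $\rho(Q_y)\le1$. This set is deterministic. The number of facets of this type is at most $\#(Z^n\cap\Omega)$, whose unconditional expectation is at most $\kappa^n\rho^{\otimes n}(\Omega)$.

By (13) and Lemma 4.1, the part of $\Omega$ with $\mu(Q_y)\ge\eta$ has $\rho^{\otimes n}$-measure at most $CL^{n+1}\rho(\partial K)$. For the remaining part, apply Lemma 4.1 to $\mu$ and use $w\le m$. Its $\rho^{\otimes n}$-measure is at most $Cm^n\eta^{n-1}\le C$. The expectation is therefore at most $C\theta^{-(n-1)/2}\ell^{(5n+8)/2}$. By Markov's inequality, the count exceeds $\theta^{-(n-1)/2}\ell^{4n+4}$ with probability at most $C\ell^{-3}$.

Adding the three bounds proves (ii). ∎

**Corollary 4.6.** We prove the first assertion whenever $-K\subseteq nK$, which holds if the centroid is the origin. It suffices to consider small $\theta$.

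Take strictly convex bodies $K_j\to K$ with $-K_j\subseteq2nK_j$. Apply Theorem 4.5 to each $K_j$, with its cone measure and accuracy $\theta/2$. Every hyperplane has cone measure zero, so the output $P_j$ is almost surely simplicial. It therefore has at most $2^n$ faces per facet.

The numbers of vertices are bounded, so the vertices converge along a subsequence. The limit $P$ is inscribed in $K$ and satisfies $K\subseteq(1+\theta)P$. Face numbers of polyhedra are lower semicontinuous in the Hausdorff metric [25, Section 5.3], so the bound passes to $P$.

For the second assertion, apply the first to $K^\circ$, which also satisfies $-K^\circ\subseteq nK^\circ$, and take polars. ∎

## Appendix F  Proof of Theorem 5.1

Put $e=\sum_ie_i$, so that $e\le R\theta\le s$. By duality, the action profiles feasible for (3) form the compact convex set
$$\boldsymbol{\mathcal X}'=\Big\{\boldsymbol x\in\boldsymbol\Theta:\sum_ih_{\mathcal P_i}(x_i)\le b-e\Big\}.$$
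It contains $\bar{\boldsymbol x}$. A variational inequality with a continuous map on a nonempty compact convex set has a solution [1, Corollary 2.2.5]. This proves (i).

Theorem 4.5(i) gives $0\le h_{\mathcal M_i}-h_{\mathcal P_i}\le2\theta h_{P_i}\le e_i$ on $\Theta_i$. Hence $\boldsymbol{\mathcal X}'\subseteq\boldsymbol{\mathcal X}$, and every equilibrium profile $\boldsymbol x^*$ is feasible.

Let $\boldsymbol x=(x_i,\boldsymbol x_{-i}^*)\in\boldsymbol{\mathcal X}$. By convexity, $\boldsymbol x'=\boldsymbol x+(e/s)(\bar{\boldsymbol x}-\boldsymbol x)$ belongs to $\boldsymbol{\mathcal X}'$. Convexity of $J_i$ in $x_i$ and the variational inequality give
$$J_i(\boldsymbol x^*)-J_i(\boldsymbol x)\le F(\boldsymbol x^*)^{\mathrm T}(\boldsymbol x^*-\boldsymbol x)\le F(\boldsymbol x^*)^{\mathrm T}(\boldsymbol x'-\boldsymbol x)\le\Gamma\theta.$$
This proves (ii). The bound on $q_i$ follows from Theorem 4.5(ii) with $\theta=\varepsilon/(1+\Gamma)$. ∎

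## Appendix G  Proofs of Propositions 6.1 and 6.2

**Proposition 6.1.** Suppose that $(1-\varepsilon)\mathbb B\subseteq P\subseteq\mathbb B$. No point of the unit sphere is interior to $P$. The caps $\{\omega:v^{\mathrm T}\omega\ge1-\varepsilon\}$, with $v$ ranging over the unit facet normals, therefore cover the sphere. Each has area $O(\varepsilon^{(n-1)/2})$, which proves the first assertion.

At the equilibrium of (3), $x_2=2u$, and $x_1$ is the projection of $2u$ onto $X=\{x\in2\mathbb B:h_{\mathcal P_1}(x)\le b'\}$. Let $r\le1$ be the minimum of $h_{\mathcal P_1}$ on the unit sphere.

First take $u$ to be a minimizer. If $2r\le b'$, then $x_1=2u$, which is infeasible in the original game. So $r>b'/2\ge0$. Then $(b'/r)u\in X\subseteq(b'/r)\mathbb B$, and $x_1=(b'/r)u$. Feasibility forces $b'\le r$.

Next take $u$ to be a vertex of $\mathcal P_1$. Then $b'u\in X\subseteq\{u^{\mathrm T}x\le b'\}$, so $x_1=b'u$. The feasible deviation to $u$ gains
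$$\tfrac12\big((2-b')^2-1\big)\ge1-b'\ge1-r.$$
Hence $r\ge1-\varepsilon$, and the first assertion applies. ∎

**Proposition 6.2.** Put $k=n-1-2j\ge1$. Choose $M\ge c\,\theta^{-k/2}$ unit vectors $u_i\in\mathbb R^{k+1}$ at mutual distances at least $4\sqrt\theta$. Choose distinct small numbers $t_i$, and set
$$v_i=(u_i,t_i,t_i^2,\dots,t_i^{2j})\in\mathbb R^n.$$
These points form a set of diameter less than $3$. Since $u_i^{\mathrm T}u_l\le1-8\theta$ for $l\ne i$, each is at distance greater than $7\theta$ from the hull of the others.

For every $j$-element index set $I$, the polynomial $\prod_{i\in I}(t-t_i)^2$ defines an affine function on $\mathbb R^n$. It vanishes at the affinely independent points $v_i$, $i\in I$, and is positive at the others. Thus these $j$ points span a face of the hull.

All these properties survive a small perturbation, so we may put the points in general position. Their hull $K$ is then simplicial and has at least
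$$\binom Mj\Big/\binom nj\ge c\,\theta^{-jk/2}$$
facets. Translate its centroid to the origin, so that $K\subseteq3\mathbb B$.

If $P\subseteq K\subseteq(1+\theta)P$, every point of $K$ is within $3\theta$ of $P$. If the vertices of $P$ are extreme points of $K$, no $v_i$ can therefore be omitted. Hence $P=K$. ∎
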